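# The Sacks–Ylvisaker formula for optimal designs in tensor product spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the choice of $N$ points at which a given surface $g=K\rho$ on the $d$-dimensional cube, $d\ge2$, should be sampled. Here $K$ is a product of kernels of Green's function type whose spaces have integer smoothness $m\ge1$. Under a logarithmic continuity condition on $\rho$ in $L_2$, the least squared error of minimal norm interpolation is

$$\Big[\kappa_{m,d}\Big(\int(\alpha\rho^2)^{1/(2m+1)}\Big)^{2m+1}+o(1)\Big]\frac{(\log N)^{d-1}}{N^{2m}},$$

where $\alpha$ is the jump function of $K$. For $\rho\neq0$, asymptotically optimal designs have limiting density proportional to $(\alpha\rho^2)^{1/(2m+1)}$. The constant $\kappa_{m,d}$ is positive and depends only on $m$ and $d$. We do not determine its value.

For $d=2$ no continuity condition is needed, and $\rho$ may be replaced by any finite measure. For $d\ge3$ and $(d,m)\ne(3,1)$, the formula fails for some $\rho\in L_2$.

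## 1. Introduction.

Let $g$ be a known surface over $T=[0,1]^d$, and let $X$ be a random field with mean zero and covariance $K$. Suppose that $\theta g(t)+X(t)$ can be observed on a set $T_N$ of at most $N$ points, the design. The best linear unbiased estimate of $\theta$ has variance $\|P_Ng\|_K^{-2}$, where $P_Ng$ is the minimal norm interpolant of $g$ on $T_N$ in the reproducing kernel space $H_K$. A good design therefore makes $\|g-P_Ng\|_K$ small.

The problem can also be read as one of quadrature. Let $g=\int K(\cdot,s)\,d\nu(s)$ for a finite signed measure $\nu$. A *rule* is a measure $\mu=\sum w_t\delta_t$ with finitely many nodes and arbitrary real weights. Then

$$E(\nu,T_N):=\|g-P_Ng\|_K^2=\min_{\operatorname{supp}\mu\subset T_N}\ \sup_{\|f\|_K\le1}|\nu(f)-\mu(f)|^2 .$$

This is also the mean square error in predicting $\int X\,d\nu$ from the values of $X$ on $T_N$. We put $E_N(\nu)=\inf_{T_N}E(\nu,T_N)$, and identify a function $\rho$ with the measure $\rho\,dt$.

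Let $W=W_2^{(m)}[0,1]$, and let $W_0$ be the subspace on which $f,\dots,f^{(m-1)}$ vanish at both endpoints. Throughout, $H_K=H_{Q_1}\otimes\dots\otimes H_{Q_d}$. Each $H_{Q_i}$ is a closed subspace of $W$ containing $W_0$, with an equivalent norm of the form

$$\|f\|_{Q_i}^2=\int_0^1\frac{f^{(m)}(x)^2}{\alpha_i(x)}\,dx+\beta_i(f,f),\tag{1.1}$$

where $\alpha_i$ is continuous and positive and the symmetric form $\beta_i$ is compact. We write $\alpha(t)=\prod\alpha_i(t_i)$. When $Q_i$ is a Green's function, $\alpha_i$ is the size of the jump of its derivative of order $2m-1$. The Brownian, integrated Brownian and Ornstein–Uhlenbeck sheets satisfy these assumptions, as does the periodic example of Micchelli and Wahba [10].

For $d=1$ the theory is due to Sacks and Ylvisaker [16], Wahba [21] and others; see Ritter [13]. Under regularity conditions,

$$E_N(\rho)\sim C_m\,I(\rho)^{2m+1}N^{-2m},\qquad I(\rho)=\int_T(\alpha\rho^2)^{1/(2m+1)}dt,\tag{1.2}$$

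and the points should have density proportional to $(\alpha\rho^2)^{1/(2m+1)}$.

Ylvisaker [24] took up the problem for fields. Micchelli and Wahba [10] asked what replaces (1.2) in tensor product spaces. They showed that every design has squared error at least $\lambda_{N+1}\asymp((\log N)^{d-1}/N)^{2m}$ for some $\rho$ in the unit ball of $L_2$, where the $\lambda_j$ are the eigenvalues of $K$. They conjectured that this is the optimal rate. For a design that must serve the whole ball, this order is attained (Dolbeault, Krieg and Ullrich [4]). It is also the order given by the general bounds for kernel quadrature [11].

For one smooth $\rho\neq0$ the order is smaller, namely

$$r_N=N^{-2m}(\log N)^{d-1}.$$

This comes from the work of Roth [15], Frolov [6] and Bykovskii [3]; see Woźniakowski [23] and Ritter, Wasilkowski and Woźniakowski [14] for the statistical setting. These results determine the order only. They cannot identify an optimal density, because a change of density affects just the constant. As far as we know, convergence of $E_N/r_N$ has not been proved even for $d=2$, $m=1$, $\rho=1$.

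Our main result extends (1.2) to every dimension. Let $\rho_s$ be obtained by averaging $\rho$ over the dyadic cubes of side $2^{-s}$.

**Theorem 1.** *For integers $d\ge2$ and $m\ge1$ there is a constant $\kappa=\kappa_{m,d}\in(0,\infty)$ with the following property. Let $K$ satisfy (1.1), and let $\rho\in L_2(T)$ satisfy*

$$\|\rho-\rho_s\|_2=O(s^{-\gamma})\quad\text{for some }\gamma>d(m+1).\tag{1.3}$$

*Then*

$$\lim_{N\to\infty}E_N(\rho)/r_N=\kappa\,I(\rho)^{2m+1}.\tag{1.4}$$

*If $\rho\neq0$ and $E(\rho,T_N)\sim E_N(\rho)$, then, weakly,*

$$\frac1N\sum_{t\in T_N}\delta_t\ \longrightarrow\ \frac{(\alpha\rho^2)^{1/(2m+1)}}{I(\rho)}\,dt.\tag{1.5}$$

Condition (1.3) holds for Hölder continuous functions, for functions of any positive Sobolev smoothness, and for indicators of convex sets.

For the Brownian sheet and $\rho=1$, the theorem says that the least $L_2$-discrepancy of $N$ points with free weights is asymptotic to $\kappa_{1,d}^{1/2}N^{-1}(\log N)^{(d-1)/2}$. We make no claim about equal weights, for which the known constants are discussed in [8].

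In the plane the condition on $\rho$ can be dropped.

**Theorem 2.** *Let $d=2$ and let $K$ satisfy (1.1). Let $\nu$ be any finite signed measure on $T$, and let $\rho$ be the density of its absolutely continuous part. Then the conclusions of Theorem 1 hold with $E_N(\nu)$ and $E(\nu,T_N)$ in place of $E_N(\rho)$ and $E(\rho,T_N)$.*

Thus for $d=2$, every nonzero surface in the class considered in [10] has optimal squared error of order $\lambda_N/(\log N)^{2m-1}$. In higher dimensions some condition is needed.

**Theorem 3.** *Let $K$ satisfy (1.1), with $d\ge3$ and $(d,m)\ne(3,1)$. There is $\rho\in L_2(T)$ with $\limsup E_N(\rho)/r_N=\infty$.*

Formulas like (1.4) are familiar in quantization [2], and Stein [17] obtained one for isotropic fields within a class of locally lattice designs. The usual method is to cut the cube into smaller cubes. That method does not detect the factor $(\log N)^{d-1}$, which counts boxes of different shapes.

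In Section 2 we therefore add lower bounds over all shapes, as in Roth's method, but use the optimal error of a smaller design problem in each box. The difficulty is that clusters of nodes with large weights may be counted many times. We show that, for most shapes, a cluster acts only through the derivatives $(\partial_1\cdots\partial_d)^j$ and can be replaced by a grid with no more points. Sections 3, 4 and 5 prove Theorems 1, 2 and 3.

## 2. The constant of optimal quadrature.

Write $D=\partial_1^m\cdots\partial_d^m$, and let $\lambda$ be Lebesgue measure. For a box $B=\prod B_i$, let $H_0(B)=\bigotimes W_0(B_i)$ with norm $\|Df\|_2$. Boxes with disjoint interiors give orthogonal subspaces of $H_0(T)$.

Let $e(x)$ be the infimum of the squared norm of $\lambda-\mu$ on $H_0(T)$ over rules with at most $x$ nodes. By scaling, the corresponding quantity on $H_0(B)$ is $|B|^{2m+1}e(x)$, and only nodes interior to $B$ count. We use the theorem of Frolov and Bykovskii in the form

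$$c\,r_N\le e(N)\le C\,r_N\qquad(N\ge2).\tag{2.1}$$

The upper bound also holds with $\bigotimes^dW$ in place of $H_0(T)$. See [5, Chapter 8], and [12] for the boundary conditions.

We also use a consequence of the convergence of divided differences. If $s\le m$, any linear combination of the functionals $\partial^jf(t)$, $j\in\{0,\dots,s-1\}^d$, is a norm limit of rules with $s^d$ nodes.

Put $A(k)=k^{2m}e(k)$.

**Lemma 1.** *For integers $k\ge1$ and real $x\ge0$, we have $e(x)\ge A(k)(x+k)^{-2m}$.*

*Proof:* Cut $T$ into $l\le(x+k)/k$ parallel slabs, each with at most $k$ interior nodes. If their volumes are $v_i$, the squared error is at least $\sum v_i^{2m+1}e(k)\ge l^{-2m}e(k)$. ∎

Each rule has a unique *Peano kernel* $F\in DH_0(T)$, defined by $(\lambda-\mu)(f)=\int F\,Df$ for $f\in H_0(T)$. Its squared error is $\|F\|_2^2$. We extend $F$ by zero.

For a dyadic grid on the line, possibly translated, let $\Pi_j$ be the $L_2$-projection onto functions that are polynomials of degree less than $m$ on each interval of length $2^{-j}$. The differences $\Delta_j=\Pi_{j+1}-\Pi_j$, $j\ge0$, are mutually orthogonal projections [1]. For a multi-index $b$, put $\Delta_b=\bigotimes\Delta_{b_i}$ and $|b|=\sum b_i$. Write $\mathbf 1=(1,\dots,1)$. A *cell of shape $a$* is a grid box with sides $2^{-a_i}$.

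The $m$th derivatives of functions in $W_0$ are exactly the functions orthogonal to polynomials of degree less than $m$. Hence, for a cell $B\subset T$ of shape $a$, the Peano kernel of $\mu$ on $H_0(B)$ is the restriction to $B$ of $\sum_{b\ge a}\Delta_bF$.

**Proposition 1.** *The limit $\kappa=\lim e(N)/r_N$ exists.*

*Proof:* Let $\kappa$ be the upper limit, which is positive and finite by (2.1). Fix a small $\epsilon>0$ and put $M=\lceil1/\epsilon\rceil$. In this proof $C$ depends only on $m$ and $d$, and $C_\epsilon$ may also depend on $\epsilon$.

A *scale* consists of integers $k,p,J,q$ with

$$A(k)\ge(1-\epsilon)\kappa(\log k)^{d-1},\qquad p=\lceil\log_2(k/\epsilon)\rceil,\qquad J=2(md+2m+3)p,\qquad q\ge J.$$

Here $k$ is sufficiently large in terms of $\epsilon$, and $q$ is sufficiently large in terms of $\epsilon$ and $k$. Fix $M(d^2M+1)$ scales whose intervals $[\epsilon p,3dq]$ are disjoint.

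Now let $N\to\infty$, and put $n=\lfloor\log_2N\rfloor$ and $S=n^{d-1}/(d-1)!$. Let $\mu$ be a rule with exactly $N$ nodes, zero weights allowed, such that $\mathcal E=\|F\|_2^2\le2e(N)$. We show that $\mathcal E\ge(1-C\epsilon)\kappa r_N$ for large $N$.

*Step 1. Choice of a scale and a grid.* For a node $t$ and $b\in\mathbb Z^d$, let

$$U(t,b)=\prod_i(t_i-2^{-b_i},t_i+2^{-b_i}),\qquad \omega(t,b)=\min\{M,\ \text{number of nodes in }U(t,b)\}.$$

For a given scale, let $\mathcal A$ be the set of shapes $a$ with $|a|=n-p$ and $\min a_i\ge\sqrt n$. It has $(1+o(1))S$ elements. With $u_i$ the unit vectors, put

$$\mathcal V=\{p\mathbf 1,\ (p+q)\mathbf 1\}\cup\{p\mathbf 1+q(u_i-u_l):i\ne l\},\qquad v^*=(p+2q)\mathbf 1 .$$

The set $\mathcal V$ has at most $d^2$ elements, and each satisfies $v\le v^*-q\mathbf 1$. Call a pair $(t,a)$, $a\in\mathcal A$, *stable* if $\omega(t,a+v)=\omega(t,a+v^*)$ for all $v\in\mathcal V$.

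Define

$$\Phi(h)=\frac1{NS}\sum_t\ \sum_{b\ge0,\ |b|=n+h}\omega(t,b).$$

A fixed translation of $b$ matches two such sets of shapes up to $o(S)$ elements, and $\omega$ is nonincreasing in $b$. So for bounded $h$ we have $0\le\Phi\le M+o(1)$, and $\Phi$ is nonincreasing up to $o(1)$. For the same reason, the proportion of unstable pairs is at most

$$d^2\big[\Phi((d-1)p)-\Phi((d-1)p+2dq)\big]+o(1).$$

Summed over our scales, these proportions total at most $d^2M+o(1)$.

Translate the dyadic grid by a uniformly distributed vector in $[0,1)^d$. Call $(t,a)$ *cut* if $U(t,a+v^*)$ is not contained in one cell of shape $a+J\mathbf 1$. This has probability at most $2d\,2^{J-p-2q}\le\epsilon$. For every translation, the quantities

$$\mathcal E'=\sum_{\epsilon p\le|b|-n\le dJ}\|\Delta_bF\|_2^2$$

total at most $\mathcal E$ over the scales.

Average over scales and translations. We can then fix a scale and a grid for which the proportion of unstable or cut pairs is at most $3\epsilon$, and $\mathcal E'\le3\epsilon\mathcal E$.

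*Step 2. Moments of clusters.* A *window* is a cell of shape $a\in\mathcal A$ contained in $[\epsilon,1-\epsilon]^d$. Let $t$ be a node in such a window. Suppose that $(t,a)$ is stable and not cut, and that $\omega(t,a+v^*)<M$. The set $Z$ of nodes in $U(t,a+v^*)$ is then called a *cluster*, and we fix one such $t$ as its center.

By stability, no box $U(t,a+v)$, $v\in\mathcal V$, contains a node outside $Z$. If one of these boxes contains the center of a cluster for the same $a$, stability of both centers shows that the two clusters coincide. Hence, for fixed $a$ and $v$, the boxes $U(t,a+v+\mathbf 1)$ of distinct clusters are disjoint.

Write $2^ax=(2^{a_i}x_i)_i$, and define the moments of $Z$ by

$$c_j=2^{|a|}\sum_{x\in Z}w_x\big(2^a(x-t)\big)^j,\qquad j\in\{0,\dots,2m-1\}^d .$$

Fix $j$ and $v\in\mathcal V$, and put $b=a+v$. Let $\psi$ be a product of smooth functions of one variable, supported in $(-\frac12,\frac12)^d$ and equal to $z^j$ on $[-\frac14,\frac14]^d$. For large $N$, the function $\phi(x)=\psi(2^b(x-t))$ belongs to $H_0(T)$. It satisfies

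$$\mu(\phi)=2^{j\cdot v-|a|}c_j,\qquad|\lambda(\phi)|\le C2^{-|b|},\qquad(\lambda-\mu)(\phi)=2^{(m-1)|b|}G_b(t),\tag{2.2}$$

where $G_b(y)=2^{|b|}\int F(x)(D\psi)(2^b(x-y))\,dx$.

Apply the one-dimensional Sobolev inequality in each variable on the disjoint boxes $U(t,b+\mathbf 1)$. This gives

$$\sum_{a\in\mathcal A}\sum_Z2^{-|b|}|G_b(t)|^2\le C\sum_{b}\sum_{i\in\{0,1\}^d}\|2^{-i\cdot b}\partial^iG_b\|_2^2\le C\|F\|_2^2\le CSN^{-2m}.$$

The second inequality follows from Plancherel's theorem. Indeed, each one-dimensional factor $\Psi$ of $\partial^iD\psi$ is smooth, compactly supported and of mean zero, so $\sum_{l\in\mathbb Z}|\hat\Psi(2^{-l}\xi)|^2$ is bounded.

By Markov's inequality we may discard at most $\epsilon SN/M$ clusters, counted over all $a$, so that the others satisfy $2^{-|b|}|G_b(t)|^2\le C_\epsilon N^{-2m-1}$ for all $j$ and $v$. Since $2^{|a|}\le N$, (2.2) gives, for these retained clusters,

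$$|c_j|\le C_\epsilon\,2^{(m-1/2)|v|-j\cdot v}\qquad(v\in\mathcal V).\tag{2.3}$$

*Step 3. Only diagonal moments remain.* Call a quantity *negligible* if it tends to zero as $q\to\infty$ with $\epsilon$ and $k$ fixed, uniformly in everything else. The three kinds of $v$ in (2.3) give three conclusions.

- The choice $v=p\mathbf 1$ gives $|c_j|\le C_\epsilon2^{mdp}$.
- If $j_i>j_l$, the choice $v=p\mathbf 1+q(u_i-u_l)$ shows that $c_j$ is negligible.
- The choice $v=(p+q)\mathbf 1$ shows that $c_{l\mathbf 1}$ is negligible for $l\ge m$.

Let $s\le m$ be the largest integer with $s^d\le\#Z$. We show by downward induction that $c_{l\mathbf 1}$ is negligible also for $s\le l<m$.

The matrix $(c_{i+i'})$, with $i,i'\in\{0,\dots,l\}^d$, is a sum of $\#Z<(l+1)^d$ matrices of rank at most one. Its determinant is therefore zero. In the expansion of the determinant, a permutation $\pi$ contributes a negligible term unless $i+\pi(i)\le l\mathbf 1$ for every $i$. Summing these inequalities shows that all of them are equalities. Thus $c_{l\mathbf 1}^{(l+1)^d}$ is negligible, which completes the induction.

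*Step 4. A lower bound in each window.* For a window $B$ of shape $a$, put

$$\mathcal E_B=\sum_{a\le b\le a+(J-1)\mathbf 1}\|\Delta_bF\|_{L_2(B)}^2 .$$

Rescale $B$ to the unit cube, multiplying the weights by $2^{|a|}$. Define $R$ on $H_0(T)$ by $DRf=(\bigotimes\Pi_J)Df$. Then $Rf$ is the tensor product Hermite interpolant of $f$, of degree $2m-1$ in each variable, on the cubes of side $2^{-J}$. The functional $f\mapsto(\lambda-\mu)(Rf)$ has squared norm $|B|^{-2m-1}\mathcal E_B$.

Let $\|Df\|_2\le1$. Derivatives of $f-Rf$ of order less than $m$ in each variable are bounded by $C2^{-J/2}$. Inside each small cube, all derivatives of $Rf$ are bounded in terms of $J$.

A retained cluster lies in one small cube. By Taylor's formula and Step 3, its contribution to $\mu(Rf)$ is

$$\sum_{l<s}\frac{c_{l\mathbf 1}}{(l!)^d}\,\partial^{l\mathbf 1}f(t),$$

up to an error $C_\epsilon2^{mdp-J/2}$ and a negligible term. This functional is a limit of rules with $s^d\le\#Z$ nodes.

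All other nodes in one small cube together contribute a combination of derivatives of $f$ at its vertices, of order less than $m$ in each variable. That functional is a limit of rules with $(2m)^d$ nodes. Let $k_B$ be the total number of nodes used in these replacements.

If $B$ contains at most $4^p$ nodes of $\mu$, the accumulated error, including $|\lambda(f-Rf)|$, is at most $2^{-2mp}$ by the choice of $J$, $k$ and $q$. Hence $(|B|^{-2m-1}\mathcal E_B)^{1/2}\ge e(k_B)^{1/2}-2^{-2mp}$, and so

$$\mathcal E_B\ge|B|^{2m+1}\big[(1-\epsilon)e(k_B)-2^{-3mp}\big].\tag{2.4}$$

If $B$ contains more than $4^p$ nodes, let $k_B$ be their number instead. Then (2.4) still holds, since its right side is negative by (2.1).

*Step 5. Summation.* At most $C\epsilon SN$ pairs $(t,a)$ are unstable, cut, or in a discarded cluster. Every other node of a window either belongs to a retained cluster or lies in a small cube containing at least $M$ nodes. For each $a$ there are at most $\epsilon N$ such cubes. Therefore

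$$\sum_Bk_B\le(1+C\epsilon)SN.$$

There are at least $(1-C\epsilon)S2^{n-p}$ windows. So the mean of the $k_B$ is at most $(1+C\epsilon)\bar k$, where $\bar k=N2^{p-n}$ satisfies $k/\epsilon\le\bar k<2^{p+1}$. Lemma 1, Jensen's inequality and (2.4) yield

$$\sum_B\mathcal E_B\ge(1-C\epsilon)\,S\,A(k)\,N^{-2m}.$$

A shape $b$ with $|b|=n+h$ occurs on the left only if $-p\le h<dJ$. It then occurs for at most $(p+h+d)^{d-1}/(d-1)!$ shapes $a$. Since $J\le Cp$ and $\mathcal E'\le3\epsilon\mathcal E$,

$$\sum_B\mathcal E_B\le(1+C\epsilon)\frac{p^{d-1}}{(d-1)!}\,\mathcal E .$$

Combining the last two inequalities gives

$$\mathcal E\ge(1-C\epsilon)A(k)(n/p)^{d-1}N^{-2m}\ge(1-C\epsilon)\kappa r_N .\qquad∎$$

From now on the grids are not translated. Lemma 1 with $k=\lfloor N/\log N\rfloor$ gives, uniformly in $x\ge0$,

$$e(x)\ge(\kappa-o(1))(\log N)^{d-1}(x+N/\log N)^{-2m}.\tag{2.5}$$

The next lemma explains why boundary conditions and lower order terms do not affect the constant.

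**Lemma 2.** *Let $F_N$ be Peano kernels of rules with at most $N$ nodes, with $\|F_N\|_2^2\sim\kappa r_N$. If $\Gamma$ is a compact operator from $L_2[0,1]$ to a Hilbert space, acting in one variable, then $\|\Gamma F_N\|^2=o(r_N)$.*

*Proof:* Fix $s$. Apply (2.5) and Jensen's inequality to the dyadic cubes of side $2^{-s}$. This gives $\|\bigotimes(1-\Pi_s)F_N\|_2^2\ge(\kappa-o(1))r_N$. Hence the assertion holds for $\Gamma=\Pi_s$. The general case follows because $\|\Gamma-\Gamma\Pi_s\|\to0$. ∎

## 3. Optimal designs for a given surface.

Put $\Lambda(\nu)=\limsup E_N(\nu)/r_N$. Dividing the nodes between two rules gives

$$\Lambda(\nu+\nu')^{1/2}\le(1-\delta)^{-m}\Lambda(\nu)^{1/2}+\delta^{-m}\Lambda(\nu')^{1/2}\qquad(0<\delta<1).\tag{3.1}$$

We first need a bound with an unspecified constant. Set $\Delta_{-1}=\Pi_0$ and

$$[\rho]=\Big(\sum_{a\ge-\mathbf 1}\|\Delta_a\rho\|_2^{1/(m+1)}\Big)^{m+1}.$$

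**Lemma 3.** $\Lambda(\rho)\le C[\rho]^2$.

*Proof:* Suppose first that $\rho=\Delta_a\rho$. We claim that for all $N\ge0$,

$$E_N(\rho)\le C\|\rho\|_2^2\,(N+1)^{-2m}\log^{d-1}(N+2).\tag{3.2}$$

Partition $T$ into cells $B$ of shape $(\max(a_i,0))_i$. On $B$, let $Lf$ be obtained by subtracting, successively in each variable with $a_i\ge0$, the Lagrange interpolant at $m$ equally spaced interior points. The vanishing moments of $\rho$ give $\int_B\rho f=\int_B\rho\,Lf$.

On each of the $2^d$ children of $B$, the function $\rho$ is a polynomial of degree less than $m$ in each variable. On each child, apply to $\rho\,Lf$ a rule with $k\ge2$ nodes attaining the upper bound (2.1) for $\bigotimes^dW$. The result is a rule for $f$ with at most $Ck$ nodes. By scaling, its error is at most

$$C\,|B|^m\,r_k^{1/2}\,\|\rho\|_{L_2(B)}\,|f|_B.$$

Here $|f|_B$ is the tensor product of the seminorms $\|f^{(m)}\|_{L_2(B_i)}$ for $a_i\ge0$ and the $W$-norms for $a_i=-1$. The zero rule obeys the same bound without the factor $r_k^{1/2}$.

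We have $\sum_B|f|_B^2\le C\|f\|_K^2$. Take $k=\lfloor cN|B|\rfloor$, or the zero rule if this number is less than 2. The Cauchy–Schwarz inequality then gives (3.2).

For general $\rho$, assign $\lfloor\theta_aN\rfloor$ nodes to $\Delta_a\rho$, where $\sum\theta_a=1$ and $\theta_a$ is proportional to $\|\Delta_a\rho\|_2^{1/(m+1)}$. The triangle inequality finishes the proof, since $\sum\theta_a^{-m}\|\Delta_a\rho\|_2=[\rho]$. ∎

**Proposition 2.** *Let $\nu$ be a finite signed measure and let $\rho\in L_1(T)$. If $\Lambda(\nu-\rho_s)\to0$ as $s\to\infty$, then the conclusions of Theorem 1 hold for $E_N(\nu)$ and $E(\nu,T_N)$.*

*Proof:* Write $\rho_s=\sum c_B1_B$ over the cubes $B$ of side $2^{-s}$, and put $\alpha_B=\max_B\alpha$. Since $\rho_s\to\rho$ in $L_1$, also $|\rho_s|^{2/(2m+1)}\to|\rho|^{2/(2m+1)}$ in $L_1$.

*The upper bound.* Replace $1_B$ by a product $\chi_B$ of smooth unimodal functions with values in $[0,1]$, supported in the interior of $B$. Put $\tilde\rho=\sum c_B\chi_B$. For fixed $s$, we have $\|\Delta_a(\rho_s-\tilde\rho)\|_2\le C2^{-\max a_i/2}$ uniformly in the cutoffs, because their variations are bounded. So $[\rho_s-\tilde\rho]\to0$ as $\chi_B\to1_B$, by dominated convergence. In view of Lemma 3 and (3.1), it suffices to prove

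$$\Lambda(\tilde\rho)\le\kappa\Big(\sum_B|B|(\alpha_Bc_B^2)^{1/(2m+1)}\Big)^{2m+1}.\tag{3.3}$$

Omit the cubes with $c_B=0$. Choose $\theta_B$ proportional to $|B|(\alpha_Bc_B^2)^{1/(2m+1)}$, with sum one. Let $\mu_B$ be asymptotically optimal rules for $H_0(B)$ with $\lfloor\theta_BN\rfloor$ nodes. By Proposition 1, their Peano kernels satisfy

$$\|F_B\|_2^2\sim\kappa|B|^{2m+1}\theta_B^{-2m}r_N.$$

The rule $f\mapsto\sum c_B\mu_B(\chi_Bf)$ has error $\sum c_B\int F_B\,D(\chi_Bf)$. In one variable, $f\mapsto(\chi f)^{(m)}-\chi f^{(m)}$ is compact from $H_{Q_i}$ to $L_2$. By Lemma 2, the error functional therefore differs by $o(r_N^{1/2})$ in norm from

$$f\mapsto\int G\,Df,\qquad G=\sum c_B\chi_BF_B.$$

The function $G$ inherits the conclusion of Lemma 2.

Let $V_i:H_{Q_i}\to L_2$ be $m$-fold differentiation, and put $U_i=\alpha_i^{-1/2}V_i$. By (1.1), $U_i^*U_i-1$ is compact. The range of $U_i$ has finite codimension, since $W_0\subset H_{Q_i}$. Hence $U_i$ is Fredholm, and $U_iU_i^*-1$ is compact too. Thus $V_iV_i^*$ is multiplication by $\alpha_i$ plus a compact operator. The squared norm of the last functional is therefore

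$$\Big\langle\Big(\bigotimes V_iV_i^*\Big)G,\,G\Big\rangle=\int\alpha G^2+o(r_N)\le\sum\alpha_Bc_B^2\|F_B\|_2^2+o(r_N).$$

This proves (3.3).

*The lower bound.* Let $T_N$ be any designs, and put $\sigma_N=N^{-1}\sum_{t\in T_N}\delta_t$. We show that for every continuous $\phi>0$,

$$\liminf\Big\{\frac{E(\nu,T_N)}{\kappa r_N}+2m\int\phi^{2m+1}d\sigma_N\Big\}\ge(2m+1)\int(\alpha\rho^2)^{1/(2m+1)}\phi^{2m}dt.\tag{3.4}$$

We may pass to a subsequence on which $E(\nu,T_N)=O(r_N)$. Fix $\delta>0$ and take $s$ large. By hypothesis, for large $N$ we can add at most $\delta N$ points to obtain $T_N'$ with

$$E(\rho_s,T_N')^{1/2}\le E(\nu,T_N)^{1/2}+\delta r_N^{1/2}.$$

The direct sums of the spaces $W_0$ over the dyadic intervals of length $2^{-s}$ decrease to $\{0\}$ as $s\to\infty$. So the compact forms $\beta_i$ become uniformly small on them. Taking tensor products, for large $s$ we get

$$\|f\|_K^2\le(1+\delta)\sum_B\alpha_B^{-1}\|Df\|_{L_2(B)}^2\qquad\text{on }\bigoplus_BH_0(B).$$

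Let $k_B$ count the points of $T_N'$ interior to $B$, and put $h_B=(k_B+N/\log N)/(N|B|)$. Then (2.5) gives

$$(1+\delta)E(\rho_s,T_N')\ge(\kappa-o(1))\,r_N\sum_B|B|\,\alpha_Bc_B^2\,h_B^{-2m}.$$

Apply the arithmetic–geometric mean inequality

$$wh^{-2m}+2m\,y^{2m+1}h\ge(2m+1)\,w^{1/(2m+1)}y^{2m}$$

with $w=\alpha_Bc_B^2$, $h=h_B$ and $y=\min_B\phi$. Note that

$$\sum_B|B|\,h_B\min_B\phi^{2m+1}\le\int\phi^{2m+1}d\sigma_N+C\delta+o(1).$$

Letting $N\to\infty$, then $s\to\infty$, then $\delta\to0$ proves (3.4). If $I(\rho)>0$, the constant $\phi=I(\rho)$ gives the lower bound in (1.4). If $I(\rho)=0$, that bound is trivial.

*The limiting density.* Let the $T_N$ be asymptotically optimal, and let $\sigma$ be a weak limit point of $\sigma_N$. Let $h$ be the density in (1.5). Take $\phi=I(\rho)(1+\tau\psi)$, with $\psi$ continuous and $|\tau|$ small. Then (3.4) gives

$$1+2m\int(1+\tau\psi)^{2m+1}d\sigma\ge(2m+1)\int(1+\tau\psi)^{2m}h\,dt .$$

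Since $\sigma(T)\le1$, equality holds at $\tau=0$. Differentiating there yields $\int\psi\,d\sigma=\int\psi h\,dt$. ∎

*Proof of Theorem 1:* We have $\|\Delta_a(\rho-\rho_s)\|_2\le\|\rho-\rho_{s'}\|_2$ with $s'=\max(s,a_1,\dots,a_d)$. By (1.3),

$$[\rho-\rho_s]^{1/(m+1)}=O\big(s^{d-\gamma/(m+1)}\big)\to0.$$

Apply Lemma 3 and Proposition 2. ∎

## 4. Arbitrary measures in the plane.

In this section $d=2$, and $\|\nu\|$ denotes total variation. We replace Lemma 3 by a bound in terms of $\|\nu\|$. The first step fills in $2\times2$ tables successively, as in Tusnády's dyadic scheme [19].

**Lemma 4.** *Let $\nu$ be a probability measure on the grid $2^{-J}\mathbb Z^2\cap[0,1)^2$, and let $N=2^n$. There is a sum $\pi$ of $N$ unit point masses such that $\eta=\pi-N\nu$ satisfies*

$$\sum_{B\text{ of shape }a}|\eta(B)|^p\le C_pN\big(1+(|a|-n)_+\big)^p$$

*for all shapes $a\ge0$ and all $p\ge2$. The constant depends only on $p$.*

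*Proof:* For half-open dyadic rectangles put $l(B)=\lfloor N\nu(B)\rfloor$. This function is superadditive. We define integers $\pi(B)\ge l(B)$, additive under halving, in order of decreasing area. The whole square gets $N$. Strips of full height or full width are split using superadditivity.

Suppose that the four halves of a rectangle have been assigned. Subtract from each the values of $l$ on its two quarters. This leaves nonnegative integer row and column sums with equal totals. Choose a nonnegative integer $2\times2$ table with these sums, and add $l$ back. Continuing to shape $(J,J)$ defines $\pi$ on the grid.

Now $\eta$ has total mass zero, and $\eta(B)>-1$ for every dyadic $B$. Hence, for each shape $a$,

$$\sum\eta(B)_+=\sum\eta(B)_-\le\min(2^{|a|},N).$$

If $B$ is halved into $B'$ and $B''$, then for $u\ge0$,

$$(\eta(B')-u-1)_++(\eta(B'')-u-1)_+\le(\eta(B)-u)_+.$$

Iterating, we get $\sum(\eta(B)-j)_+\le\min(2^{|a|-j},N)$ for integers $j\ge0$. The lemma follows from the identity $x_+^p=p(p-1)\int_0^\infty u^{p-2}(x-u)_+\,du$. ∎

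**Proposition 3.** *For $d=2$ and $N\ge2$, we have $E_N(\nu)\le C\|\nu\|^2r_N$.*

*Proof:* Extend functions in each variable by their Taylor polynomials of degree $m-1$ at the endpoints, and multiply by a cutoff. A value of the extension is a limit of rules with $m^2$ nodes in $T$. After rescaling, it therefore suffices to work on the torus, with the dual norm

$$\|\xi\|_*^2=\sum_{k\in\mathbb Z^2}|\hat\xi(k)|^2\big((1+|k_1|)(1+|k_2|)\big)^{-2m}.$$

Put $\theta=2^{-m-1}$. We claim that for $N=2^n$, $n\ge1$, every probability measure can be written as

$$\nu=\mu+\nu'+\zeta,\qquad\|\nu'\|\le\theta,\qquad\|\zeta\|_*\le C\sqrt n\,2^{-mn},\tag{4.1}$$

where $\mu$ is a rule with at most $N$ nodes.

The claim suffices. Let $s_n$ be the supremum over $\|\nu\|\le1$ of the least $\|\cdot\|_*$-error with $2^{n+2}$ nodes. Applying (4.1) to the positive and negative parts gives $s_n\le\theta s_{n-1}+C\sqrt n\,2^{-mn}$. Hence $s_n\le C\sqrt n\,2^{-mn}$.

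To prove (4.1), we may assume that $\nu$ lies on a fine grid, because $t\mapsto\delta_t$ is continuous in $\|\cdot\|_*$. Take $\mu=\pi/N$ from Lemma 4, and put $\xi=\nu-\mu$.

Let $\xi=\sum_{a\ge0}\xi_a$ be a smooth tensor product Littlewood–Paley decomposition. In one variable, its $j$th operator has $L_p$-norm $O(2^{-(i-j)_+})$ on the Haar functions of level $i$, as integration by parts shows. Lemma 4 bounds the dyadic averages of $\xi$, and hence its Haar components. Summing over the Haar levels gives

$$\|\xi_a\|_p\le C_p\,2^{(|a|-n)(1-1/p)}\big(1+(|a|-n)_+\big),\qquad2\le p<\infty.\tag{4.2}$$

Fix a large integer $\ell_0\ge7$. By (4.2) with $p=2$, the terms with $|a|>n-\ell_0$ can be put into $\zeta$.

For $|a|=n-\ell$ with $\ell\ge\ell_0$, truncate $\xi_a$ at height $2^{-\ell/2}$. By (4.2) with $p=4m+2$, the excess has squared $L_2$-norm at most $C2^{-(2m+1)\ell}$. Apply to both parts a smooth multiplier equal to one on the spectrum of $\xi_a$. We obtain

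$$\xi_a=y_a+y_a',\qquad\|y_a\|_\infty\le\tau_\ell:=C2^{-\ell/2},\qquad\|y_a'\|_2^2\le C2^{-(2m+1)\ell}.$$

The spectra of both parts satisfy $|k_i|\le2^{a_i+2}$, and $|k_i|\ge2^{a_i-2}$ when $a_i\ge1$. They have bounded overlap, so $\|\sum y'_a\|_*^2\le Cn4^{-mn}$. These terms also go into $\zeta$.

For the $y_a$ we use Riesz products, following Halász [7] and Temlyakov [18]. Split the shapes with $|a|=n-\ell$ into $\ell$ classes according to $a_1$ modulo $\ell$. List one class as $a^1,a^2,\dots$ with increasing first coordinate, and put $x_i=y_{a^i}/\tau_\ell$. Then

$$0\le\mathcal R:=\prod_i(1+x_i)=1+\sum_ix_i+\sum_{i<j}z_{ij},\qquad z_{ij}=x_ix_j\prod_{i<h<j}(1+x_h).$$

We have $|z_{ij}|\le2^{j-i}$. On the spectrum of $z_{ij}$, the number $|k_1|$ is within a factor 8 of $2^{a^j_1}$, and $|k_2|$ is within a factor 8 of $2^{a^i_2}$. These spectra are disjoint and omit zero. Therefore $\int\mathcal R\le2$, and

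$$\Big\|\sum_{i<j}z_{ij}\Big\|_*^2\le Cn\sum_{h\ge1}4^h\,4^{-m(n+\ell(h-1))}\le Cn4^{-mn}.$$

Put $\tau_\ell(\mathcal R-1)$ into $\nu'$ and $-\tau_\ell\sum z_{ij}$ into $\zeta$. Summing over classes and levels gives $\|\nu'\|\le3\sum_{\ell\ge\ell_0}\ell\tau_\ell$, which is at most $\theta$ for large $\ell_0$. The same convergent series controls the contribution to $\zeta$. This proves (4.1). ∎

*Proof of Theorem 2:* Proposition 3 gives $\Lambda(\rho-\rho_s)\to0$. By (3.1) and Proposition 2, it remains to prove that $\Lambda(\nu)=0$ for singular $\nu$ with $\|\nu\|\le1$.

First let $\nu$ lie on a line parallel to an axis. Choose $O(k)$ knots so that every open gap has length and $|\nu|$-mass at most $1/k$. Treat the atoms at the knots exactly, and use Lagrange interpolation at $m$ points in each gap. The error is at most $Ck^{-1}k^{1/2-m}k^{1/2}\|f\|_K=Ck^{-m}\|f\|_K$. So $\Lambda(\nu)=0$.

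For general singular $\nu$ and $\epsilon>0$, there is a union of equal dyadic squares $B$, of total area at most $\epsilon$, that carries all but $\epsilon$ of $|\nu|$. The remainder has $\Lambda\le C\epsilon^2$.

On each $B$, let $L$ subtract the Lagrange interpolants in both variables, as in Lemma 3. The functional $f\mapsto\int_B(f-Lf)\,d\nu$ is a measure on finitely many axis-parallel lines, so it has $\Lambda=0$.

Apply Proposition 3 for the space $W\otimes W$, rescaled to $B$, to $\int_BLf\,d\nu$. With $\lfloor\theta_BN\rfloor$ nodes and $N$ large, the squared error is at most

$$C\,|\nu|(B)^2\,|B|^{2m-1}\,\theta_B^{-2m}\,r_N\,\|Df\|_{L_2(B)}^2 .$$

Take $\theta_B=(|\nu|(B)+|B|/\epsilon)/2$. Then $\sum\theta_B\le1$ and $\theta_B^{2m}\ge4^{-m}|\nu|(B)(|B|/\epsilon)^{2m-1}$. By the Cauchy–Schwarz inequality, the sum of these functionals has $\Lambda\le C\epsilon^{2m-1}$. Now use (3.1) and let $\epsilon\to0$. ∎

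## 5. Rough densities in higher dimensions.

Ullrich [20] has shown that for $d\ge3$ some measures are harder to approximate than Lebesgue measure, and gives discrepancy lower bounds for densities in $L_2$. Theorem 3 is of the same kind. We include it to show that (1.3) cannot simply be omitted. The proof counts sign patterns, as in Maiorov [9].

We use the following consequence of Warren's theorem [22]. If $M\ge v$, then $M$ real polynomials of degree at most $l$ in $v$ variables take at most $(ClM/v)^v$ sign vectors in $\{-1,0,1\}^M$.

*Proof of Theorem 3:* Let $R=bN/(\log N)^{d-2}$, with $b$ a large constant. For $k\in\mathbb N^d$ with $k_i\ge1$ and $\prod k_i\le R$, let $\phi_k$ be the $L_2$-normalization of

$$\prod_i\sin^{2m}(\pi t_i)\cos\big(2\pi(2m+1)k_it_i\big).$$

There are $M\asymp bN\log N$ such functions. They lie in $H_0(T)$ and have disjoint spectra, so $\|\sum c_k\phi_k\|_K^2\le CR^{2m}\sum c_k^2$.

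For a rule with $N$ nodes, the numbers $\mu(\phi_k)$ are polynomials of degree $O(R)$ in $(2d+1)N$ variables: the weights, and the sines and cosines of $2\pi$ times the coordinates. For large $N$ they take at most $e^{CN\log N}$ sign vectors, with $C$ independent of $b$.

A random sign vector agrees with a given one in more than $3M/4$ places with probability at most $e^{-M/8}$. So for large $b$, some $(\varepsilon_k)\in\{-1,1\}^M$ differs from each of these vectors in at least $M/4$ places.

The function $\rho=M^{-1/2}\sum\varepsilon_k\phi_k$ has norm one, and $\sum_k|(\rho-\mu)(\phi_k)|^2\ge1/4$ for every such rule. Hence

$$\sup_{\|\rho\|_2\le1}E_N(\rho)\ge cN^{-2m}(\log N)^{2m(d-2)}.$$

Under our assumptions $2m(d-2)>d-1$, so this supremum is not $O(r_N)$.

Suppose that $\Lambda(\rho)<\infty$ for every $\rho\in L_2$. Then the closed sets $\{\rho:E_N(\rho)\le jr_N\text{ for all }N\ge2\}$, $j=1,2,\dots$, cover $L_2$. By Baire's theorem, one of them contains a ball. Since

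$$E_{2N}(\rho-\rho')^{1/2}\le E_N(\rho)^{1/2}+E_N(\rho')^{1/2},$$

the supremum above would be $O(r_N)$, a contradiction. ∎
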